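\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathscr{P}}
\newcommand{\ball}{B_{\epsilon,\F}(P)}
\newcommand{\Pen}{\Lambda_{\F,\epsilon}}
\newcommand{\hull}{\overline{\operatorname{co}}(\F)}
\newcommand{\ind}{\mathbf{1}}

\title{Distributional Robustness with IPMs\\ from a Single Linear Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally Robust Optimization (DRO) explains regularization as protection against shifts in the data. Husain (2020) made this exact for every Integral Probability Metric (IPM): the worst expected loss over an IPM ball is the nominal loss plus a penalty. His proof combines a minimax theorem, weak-$*$ compactness and the calculus of convex conjugates. We give a short proof that needs none of these. The penalty is sublinear, so the algebraic Hahn--Banach theorem provides a linear functional that lies below it and agrees with it at the loss. Adding this functional to the nominal distribution gives a worst-case distribution. The argument places no condition on the nonempty function class and shows that the worst case is attained. Like the original proof, it works with finitely additive probabilities. We show by example that the identity is false in general for countably additive ones, and we recover that version for the Wasserstein, kernel, Dudley, Total Variation and Fisher IPMs.
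\end{abstract}

\section{Introduction}
A model fitted to one distribution is often used on another. Distributionally Robust Optimization (DRO) prepares for this by scoring a loss $h$ by its largest expectation over all distributions $Q$ within distance $\epsilon$ of the data $P$. For many distances, the resulting increase in the loss can be read as a regularizer; see the survey of \citet{kuhn}.

Which regularizer appears depends on the distance. The Wasserstein distance, the Maximum Mean Discrepancy (MMD) and the Total Variation are all Integral Probability Metrics (IPMs) \citep{muller}, each defined by a class $\F$ of test functions. The main theorem of \citet{husain} handles all classes at once, through the identity
\begin{equation}\label{eq:main}
\boxed{\ \sup_{Q\in\ball}\int_\Omega h\,dQ=\int_\Omega h\,dP+\Pen(h)\ }
\end{equation}
in which $\ball$ is the IPM ball and $\Pen$ is an explicit penalty. The original proof starts on the left. It dualizes the constraint, exchanges a supremum with an infimum, and computes conjugates until the penalty emerges.

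In this work we start on the right. The penalty has two evident upper bounds, and any linear functional $\ell$ below it inherits both. The first says that $P+\ell$ is a probability, and the second says that $P+\ell$ lies in the ball. It is therefore enough to choose $\ell$ with $\ell(h)=\Pen(h)$, which the Hahn--Banach theorem allows.

The proof is the subject of Section~\ref{sec:main}. Section~\ref{sec:ca}, on which it does not depend, examines which notion of probability the identity requires.

\smallskip
\noindent$\triangleright$ (Theorem~\ref{thm:main}) A direct proof of \eqref{eq:main} on any measurable space, with the supremum attained. The only result it quotes is the Hahn--Banach extension theorem for real vector spaces.

\noindent$\triangleright$ (Theorem~\ref{thm:counter}) An example on the integers where \eqref{eq:main} reads $0=1$ if $Q$ must be countably additive. The finitely additive setting, which we share with the original proof, is thus needed for the general statement.

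\noindent$\triangleright$ (Theorem~\ref{thm:ca}) A condition on $\F$ under which countably additive $Q$ suffice, followed by a discussion of the usual IPMs.

\section{Preliminaries}
\subsection{Notation}
Let $(\Omega,\Sigma)$ be a nonempty measurable space, for example a Polish space with its Borel sets. Let $X$ be the vector space of bounded measurable functions $\Omega\to\R$, with the uniform norm $\|\cdot\|_\infty$. For $\F\subseteq X$, the norm-closed convex hull is written $\hull$. A map $p:X\to\R$ is \emph{sublinear} if $p(g+g')\le p(g)+p(g')$ and $p(tg)=tp(g)$ for all $g,g'\in X$ and $t\ge0$.

We write $\Prob(\Omega)$ for the finitely additive probabilities on $\Sigma$, and $\Prob_c(\Omega)$ for the countably additive ones. The integral $Qg:=\int_\Omega g\,dQ$ is defined on simple functions and extended to $X$ by uniform limits. It is linear and norm-continuous in $g$, and $Qg\le\sup g$.

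The main text of \citet{husain} does not specify the kind of additivity. Its appendix works with finitely additive measures and takes the compactness of $\Prob(\Omega)$ from \citet{liu}, where this set consists of the finitely additive probabilities. Our conventions are those of that appendix.

\subsection{Background and Related Work}
The distances we consider are the following \citep{muller}.
\begin{definition}[Integral Probability Metric]
A nonempty class $\F\subseteq X$ defines
\[
d_\F(Q,P)=\sup_{f\in\F}\,(Qf-Pf),\qquad P,Q\in\Prob(\Omega).
\]
\end{definition}
The class need not be convex, bounded or symmetric. We exclude only $\F=\emptyset$, for which the right side of \eqref{eq:main} is infinite and the identity trivially fails.

\citet{husain} proves \eqref{eq:main} by means of five auxiliary lemmas, the minimax theorem of \citet{fan}, the Banach--Alaoglu and Fenchel--Moreau theorems, and the formula for the conjugate of a sum. \citet{zhu} prove strong duality for kernel uncertainty sets by conic separation, for upper semicontinuous losses on compact domains, and give a dual program for general IPMs in their Corollary~3.1.1. \citet{zhang} give a short proof of DRO duality for optimal transport costs, a setting that does not include arbitrary $\F$. Finitely additive measures also appear in the assumption-free duality for e-variables of \citet{ram}.

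The mechanism of our proof is classical. Writing a sublinear functional as the maximum of its linear minorants is the basis of the dual representation of coherent risk measures \citep[Chapter~4]{follmer}. The closest precedent for the statement is in \citet[Chapter~3]{walley}. In his language, the right side of \eqref{eq:main} is the natural extension of the upper previsions $f\mapsto Pf+\epsilon$, so the identity can also be deduced from his envelope theorems. The closest precedent for the argument is the proof of the Mazur--Orlicz theorem by an auxiliary sublinear functional, defined as an infimum over a convex set and a scale; see \citet{mazur} for that theorem and \citet{simons} for the method. We invoke none of these results. Our contribution is to notice that $\Pen$ already is such a functional, so that nothing has to be built or dualized. Its subadditivity is recorded by \citet{husain} as a separate fact, but plays no part in his proof of \eqref{eq:main}. We verify it directly.

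\section{Distributional Robustness}\label{sec:main}
We recall the uncertainty set and the penalty from \citet{husain}, and then turn to the identity. Fix a nonempty $\F\subseteq X$, a centre $P\in\Prob(\Omega)$ and a radius $\epsilon>0$.

\begin{definition}[$\F$-Ball]
$\ball=\{Q\in\Prob(\Omega): d_\F(Q,P)\le\epsilon\}$.
\end{definition}

The penalty has two ingredients:
\[
\Theta_\F(g)=\inf\{\lambda>0: g\in\lambda\,\hull\},\qquad
J_P(g)=\sup_{\nu\in\Prob(\Omega)}\nu g-Pg=\sup g-Pg .
\]
Here $\inf\emptyset=\infty$, and the last equality follows by letting $\nu$ range over point masses.

\begin{definition}[$\F$-Penalty]
$\Pen$ is the infimal convolution of $J_P$ and $\epsilon\Theta_\F$, that is,
\[
\Pen(g)=\inf_{g'\in X}\big[J_P(g-g')+\epsilon\,\Theta_\F(g')\big].
\]
\end{definition}
Substituting the definition of $\Theta_\F$ and merging the two infima gives
\begin{equation}\label{eq:pen}
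\Pen(g)=\inf_{\lambda>0,\ f\in\hull}\big[J_P(g-\lambda f)+\lambda\epsilon\big].
\end{equation}
The following is Theorem~1 of \citet{husain}, with a maximum in place of the supremum.

\begin{theorem}\label{thm:main}
Every nonempty $\F\subseteq X$, $P\in\Prob(\Omega)$, $\epsilon>0$ and $h\in X$ satisfy
\[
\max_{Q\in\ball}Qh=Ph+\Pen(h).
\]
\end{theorem}
\begin{proof}[Proof outline (details in Appendix~\ref{app:main})]
Splitting $h$ as $(h-\lambda f)+\lambda f$ gives ``$\le$''. Conversely, \eqref{eq:pen} shows that $\Pen$ is sublinear, is at most $J_P$ everywhere, and is at most $\epsilon$ on $\F$. Take a linear $\ell\le\Pen$ with $\ell(h)=\Pen(h)$. Then $P+\ell$ is a probability because $\ell\le J_P$, and it lies in the ball because $\ell\le\epsilon$ on $\F$.
\end{proof}

Table~\ref{tab:compare} compares the two arguments. The Hahn--Banach theorem is not an extra ingredient, since the original proof already uses it through Fenchel--Moreau. The other tools can be dropped because $\Pen$ is finite on all of $X$. A finite sublinear functional is touched by a linear minorant at every point, with no closedness or constraint qualification to check.

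\begin{table}[ht]
\centering
\caption{What each proof uses.}\label{tab:compare}
\smallskip
\small
\begin{tabular}{lll}
\toprule
Task & \citet{husain} & This paper\\
\midrule
Enforce $d_\F(Q,P)\le\epsilon$ & multiplier, Fenchel--Moreau & $\Pen\le\epsilon$ on $\F$\\
Enforce $Q\in\Prob(\Omega)$ & conjugate of a sum & $\Pen\le J_P$\\
Obtain equality & Banach--Alaoglu, minimax & extension from the line $\R h$\\
\bottomrule
\end{tabular}
\end{table}

\section{Distributional Robustness with Countable Additivity}\label{sec:ca}
We now ask whether the adversary can be confined to $\Prob_c(\Omega)$ without changing the value. For general $\F$ it cannot, even on a countable Polish space with a single data point.

\begin{theorem}\label{thm:counter}
Let $\Omega=\mathbb{Z}$ with all subsets measurable, $P=\delta_0$, $h=\ind_{\mathbb{Z}\setminus\{0\}}$ and
\[
\F=\{f\in X: f(-n)=nf(n)\text{ for all integers }n\ge0\}.
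\]
For every $\epsilon>0$, the only countably additive member of $\ball$ is $P$, and yet $\Pen(h)=1$.
\end{theorem}

This $\F$ is a linear subspace, closed in $X$ under pointwise convergence. Hence the failure is not cured by assuming symmetry or by taking the pointwise closure in $\Theta_\F$.

The example also shows that every proof of Theorem~\ref{thm:main} has a nonconstructive step. Here the theorem yields a $Q$ that charges $\mathbb{Z}\setminus\{0\}$ but none of its points. The existence of such a measure is not provable in ZF set theory with dependent choice, if ZF is consistent \citep{pincus}.

A compactness assumption on the class removes the gap.

\begin{theorem}\label{thm:ca}
Let $P\in\Prob_c(\Omega)$, let $\F\subseteq X$ be nonempty, and suppose that $K=\{f-Pf:f\in\hull\}$ is compact in the topology of pointwise convergence. Then, for all $h\in X$ and $\epsilon>0$,
\begin{equation}\label{eq:ca}
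\sup_{Q\in\ball\cap\Prob_c(\Omega)}Qh=Ph+\Pen(h).
\end{equation}
\end{theorem}

Theorems~\ref{thm:counter} and~\ref{thm:ca} are proved in the Appendix. We now check that \eqref{eq:ca} holds for the following IPMs, for all $P\in\Prob_c(\Omega)$ and $h\in X$.

\begin{enumerate}
\item[(a)] \textbf{(Maximum Mean Discrepancy)} Let $\F$ be the unit ball of the reproducing kernel Hilbert space of a bounded measurable kernel. It is convex and weakly compact, and both $P$ and the point evaluations are weakly continuous. Thus $\F=\hull$ and $K$ is compact, so Theorem~\ref{thm:ca} applies.

\item[(b)] \textbf{(Dudley Metric)} Let $(\Omega,c)$ be a complete separable metric space with its Borel sets, and let $\F=\{f:\|f\|_\infty+\operatorname{Lip}_c(f)\le1\}$. This convex set is closed in $[-1,1]^\Omega$, hence compact. Its pointwise topology is determined by a countable dense subset of $\Omega$, so it is metrizable and $P$ is continuous on it by dominated convergence. Again Theorem~\ref{thm:ca} applies.

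\item[(c)] \textbf{(Wasserstein Distance)} On the same space, let $\F=\{f\in X:\operatorname{Lip}_c(f)\le1\}$. If $c$ is bounded, argue as in (b) with the functions that vanish at a fixed point. Otherwise apply the bounded case to $c_r=\min(c,r)$, whose ball contains the $c$-ball. By Kantorovich--Rubinstein duality \citep[Chapter~5]{villani}, each countably additive $Q$ in the $c_r$-ball admits a coupling $Y\sim P$, $Z\sim Q$ with $\mathbb{E}\,c_r(Y,Z)\le\epsilon$. Reset $Z$ to $Y$ on the event $c(Y,Z)>r$, which has probability at most $\epsilon/r$. The new law lies in the $c$-ball, and the mean of $h$ changes by at most $2\|h\|_\infty\epsilon/r$. Now let $r\to\infty$.

\item[(d)] \textbf{(Total Variation)} Let $\F=\{f\in X:\|f\|_\infty\le1\}$ and $Q\in\ball$. The lattice minimum $P\wedge Q$ has mass $1-m$, where $m=d_\F(Q,P)/2$, and it is countably additive because it lies below $P$. The probabilities $Q_\omega=P\wedge Q+m\delta_\omega$ therefore belong to $\ball\cap\Prob_c(\Omega)$, and $\sup_\omega Q_\omega h\ge Qh$. So \eqref{eq:ca} follows from Theorem~\ref{thm:main}.

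\item[(e)] \textbf{($\mu$-Fisher IPM)} Let $\F=\{f\in X:\mu(f^2)\le1\}$ with $\mu\in\Prob_c(\Omega)$. Testing against multiples of $\ind_A$ gives $Q(A)\le P(A)+\epsilon\sqrt{\mu(A)}$ for all $Q\in\ball$ and $A\in\Sigma$. The whole ball is thus countably additive, and Theorem~\ref{thm:main} gives \eqref{eq:ca} with attainment.
\end{enumerate}

\section{Conclusion}
The equivalence of IPM robustness and regularization comes down to one fact: the linear functionals below the penalty are the differences $Q-P$ with $Q$ in the ball. One linear extension then proves the identity and produces a worst case. Countably additive adversaries approach the same value for many familiar IPMs, though not for every class. We have not characterized the classes for which they do.

\begin{thebibliography}{99}
\bibitem[Fan(1953)]{fan}
Fan, K. (1953). Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 39:42--47.

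\bibitem[F\"ollmer and Schied(2016)]{follmer}
F\"ollmer, H. and Schied, A. (2016). \emph{Stochastic Finance: An Introduction in Discrete Time}. De Gruyter, 4th edition.

\bibitem[Husain(2020)]{husain}
Husain, H. (2020). Distributional robustness with IPMs and links to regularization and GANs. arXiv:2006.04349.

\bibitem[Kuhn et~al.(2024)]{kuhn}
Kuhn, D., Shafiee, S., and Wiesemann, W. (2024). Distributionally robust optimization. arXiv:2411.02549.

\bibitem[Liu and Chaudhuri(2018)]{liu}
Liu, S. and Chaudhuri, K. (2018). The inductive bias of restricted $f$-GANs. arXiv:1809.04542.

\bibitem[Mazur and Orlicz(1953)]{mazur}
Mazur, S. and Orlicz, W. (1953). Sur les espaces m\'etriques lin\'eaires II. \emph{Studia Math.}, 13:137--179.

\bibitem[M\"uller(1997)]{muller}
M\"uller, A. (1997). Integral probability metrics and their generating classes of functions. \emph{Adv. Appl. Probab.}, 29:429--443.

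\bibitem[Pincus and Solovay(1977)]{pincus}
Pincus, D. and Solovay, R.~M. (1977). Definability of measures and ultrafilters. \emph{J. Symbolic Logic}, 42:179--190.

\bibitem[Ram et~al.(2026)]{ram}
Ram, A., Larsson, M., Ruf, J., and Ramdas, A. (2026). Strong duality for the GROW criterion. arXiv:2606.24768.

\bibitem[Rudin(1991)]{rudin}
Rudin, W. (1991). \emph{Functional Analysis}. McGraw-Hill, 2nd edition.

\bibitem[Simons(2007)]{simons}
Simons, S. (2007). The Hahn--Banach--Lagrange theorem. \emph{Optimization}, 56:149--169.

\bibitem[Villani(2009)]{villani}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\bibitem[Walley(1991)]{walley}
Walley, P. (1991). \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall.

\bibitem[Zhang et~al.(2022)]{zhang}
Zhang, L., Yang, J., and Gao, R. (2022). A short and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362.

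\bibitem[Zhu et~al.(2021)]{zhu}
Zhu, J.-J., Jitkrittum, W., Diehl, M., and Sch\"olkopf, B. (2021). Kernel distributionally robust optimization. In \emph{AISTATS}, PMLR 130. arXiv:2006.06981.
\end{thebibliography}

\clearpage
\appendix
\section{Proofs of Main Results}
The proof of Theorem~\ref{thm:main} quotes one result, which involves no topology.
\begin{theorem*}[Hahn--Banach; {\citealp[Theorem~3.2]{rudin}}]
Let $p$ be a real-valued sublinear functional on a real vector space. A linear functional that is defined on a subspace and is at most $p$ there extends to a linear functional that is at most $p$ on the whole space.
\end{theorem*}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{theorem*}
Every nonempty $\F\subseteq X$, $P\in\Prob(\Omega)$, $\epsilon>0$ and $h\in X$ satisfy $\max_{Q\in\ball}Qh=Ph+\Pen(h)$.
\end{theorem*}
\begin{proof}
Write $C=\hull$ and $\Lambda=\Pen$, so that $\Lambda(g)=\inf_{\lambda>0,\,f\in C}\,[J_P(g-\lambda f)+\lambda\epsilon]$.

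\emph{Upper bound.} Let $Q\in\ball$. Then $Q-P\le\epsilon$ on $\F$, hence on $C$ by linearity and continuity. For $\lambda>0$ and $f\in C$,
\[
(Q-P)h=(Q-P)(h-\lambda f)+\lambda(Q-P)f\le J_P(h-\lambda f)+\lambda\epsilon .
\]
Taking the infimum gives $Qh\le Ph+\Lambda(h)$.

\emph{The penalty is sublinear.} The functional $J_P(g)=\sup g-Pg$ is nonnegative, sublinear and norm-continuous. Letting $\lambda\downarrow0$ with $f$ fixed, or taking $\lambda=1$ and $f=g$, we get respectively
\begin{equation}\label{eq:two}
0\le\Lambda\le J_P\ \text{ on }X,\qquad\qquad \Lambda\le\epsilon\ \text{ on }\F .
\end{equation}
In particular $\Lambda$ is finite and $\Lambda(0)=0$. Rescaling $\lambda$ gives $\Lambda(tg)=t\Lambda(g)$ for $t>0$. For $\lambda,\lambda'>0$ and $f,f'\in C$, convexity gives $\lambda f+\lambda'f'\in(\lambda+\lambda')C$, so
\[
\Lambda(g+g')\le J_P(g-\lambda f)+J_P(g'-\lambda'f')+(\lambda+\lambda')\epsilon .
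\]
Taking infima gives $\Lambda(g+g')\le\Lambda(g)+\Lambda(g')$.

\emph{A worst case.} Since $-\Lambda(h)\le\Lambda(-h)$, the functional $th\mapsto t\Lambda(h)$ is at most $\Lambda$ on $\R h$. Extend it by Hahn--Banach to a linear $\ell\le\Lambda$ on $X$, and put $Q=P+\ell$. The first bound in \eqref{eq:two}, applied to $g$ and to $-g$, gives
\[
\inf g\le Qg\le\sup g\qquad(g\in X).
\]
Hence $A\mapsto Q\ind_A$ belongs to $\Prob(\Omega)$. Its integral is $Q$, on simple functions by linearity and on $X$ by uniform approximation. The second bound in \eqref{eq:two} gives $d_\F(Q,P)=\sup_{f\in\F}\ell(f)\le\epsilon$. Thus $Q\in\ball$, and $Qh=Ph+\Lambda(h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}
\begin{proof}
Let $Q\in\ball$ and $n\ge1$. For every $t>0$, the function $t(\ind_{\{n\}}+n\ind_{\{-n\}})$ lies in $\F$ and vanishes at $0$. Therefore $t\big(Q(\{n\})+nQ(\{-n\})\big)\le\epsilon$ for all $t>0$, which forces $Q(\{n\})=Q(\{-n\})=0$. If $Q$ is countably additive, it follows that $Q=\delta_0$.

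The class $\F$ is a closed subspace, so $\hull=\F$. Each $f\in\F$ has $f(0)=0$, and $f(n)=f(-n)/n\to0$ as $n\to\infty$ because $f$ is bounded. For every $\lambda>0$ we obtain
\[
J_P(h-\lambda f)=\sup(h-\lambda f)\ge\lim_{n\to\infty}\big(1-\lambda f(n)\big)=1 .
\]
So $\Pen(h)\ge1$ by \eqref{eq:pen}, while $\Pen(h)\le J_P(h)=1$ by \eqref{eq:two}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ca}}
We apply Theorem~\ref{thm:main} on finite spaces and conclude with the finite intersection argument familiar from minimax theory \citep{fan}.
\begin{proof}
Adding a constant to $h$ shifts both sides of \eqref{eq:ca} equally, so assume $Ph=0$. Let $V$ be the left side of \eqref{eq:ca}. Then $V\ge0$, and $V\le\Pen(h)$ by Theorem~\ref{thm:main}. Fix $t>V$. The sets
\[
A_\omega=\big\{(\lambda,u)\in[0,t/\epsilon]\times K:\ h(\omega)-\lambda u(\omega)+\lambda\epsilon\le t\big\},\qquad\omega\in\Omega,
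\]
are closed in the compact space $[0,t/\epsilon]\times K$. We claim that any finitely many of them have a common point.

Let $S\subseteq\Omega$ be finite, and form $\Omega'=S\cup\{*\}$ with a new point $*$. For $g\in X$, define $g':\Omega'\to\R$ by $g'=g$ on $S$ and $g'(*)=Pg$. The class $K'=\{u':u\in K\}$ is convex and compact, and its members vanish at $*$, as does $h'$. To each $Q'\in B_{\epsilon,K'}(\delta_*)$ associate
\[
Q=Q'(\{*\})\,P+\sum_{\omega\in S}Q'(\{\omega\})\,\delta_\omega\in\Prob_c(\Omega),
\]
so that $Qg=Q'g'$ for all $g\in X$. For $f\in\F$ and $u=f-Pf$ we have $(Q-P)f=Q'u'\le\epsilon$. Hence $Q\in\ball$, and $Q'h'=Qh\le V<t$. Theorem~\ref{thm:main} and \eqref{eq:pen}, applied on $\Omega'$, now give $\lambda>0$ and $u\in K$ with
\[
\max_{\Omega'}\,(h'-\lambda u')+\lambda\epsilon<t .
\]
Evaluating at $*$ shows that $\lambda<t/\epsilon$, and evaluating on $S$ shows that $(\lambda,u)\in\bigcap_{\omega\in S}A_\omega$. This proves the claim.

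By compactness, some $(\lambda,u)$ lies in every $A_\omega$. Write $u=f-Pf$ with $f\in\hull$. Then
\[
J_P(h-\lambda f)+\lambda\epsilon=\sup(h-\lambda u)+\lambda\epsilon\le t .
\]
This gives $\Pen(h)\le t$, by \eqref{eq:pen} if $\lambda>0$ and by \eqref{eq:two} if $\lambda=0$. Letting $t\downarrow V$ completes the proof.
\end{proof}

\end{document}
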